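\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Existence and non-existence of equilibrium arrival times to a single machine with heterogeneous due dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers with different due dates choose when to send equal jobs to a first-come first-served machine. Simultaneous arrivals are ordered at random. Each customer pays $\alpha$ per unit of waiting, and a common convex penalty for deviating from his due date. We show that this game can fail to have even an approximate equilibrium in mixed strategies, already with four customers. For large populations whose limiting due-date distribution has full support we find the exact boundary: equilibria with vanishing error exist if and only if $\alpha$ is at least the rate at which a socially optimal toll must rise. With linear penalties and, for example, normal due dates whose peak exceeds capacity, waiting must be at least as costly as earliness. When waiting is free we give a necessary and sufficient condition for every limiting distribution. This answers, for large populations and approximate equilibria, a question of Glazer, Hassin and Ravner about groups of customers. Slotting time restores existence. With free waiting, quadratic penalties and uniform due dates above capacity, the limit for many customers and short slots is a finite sequence of waves, whose number the load determines up to two consecutive values.
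\end{abstract}

\section{Introduction}

This paper asks when decentralized timing of jobs on a single machine has an equilibrium at all. Each job belongs to a customer who chooses its arrival time, the machine works first-come first-served (FCFS), and ties are broken by a lottery. Customers pay for earliness, tardiness and possibly waiting.

Two regimes are understood. If waiting costs more than earliness, then everyone wants to be ahead in the queue, and in the fluid model arrivals spread out as in Vickrey's bottleneck \cite{V69}. If waiting is cheap and the due dates are equal or close, then Glazer, Hassin and Ravner \cite{GHR} show that it is an equilibrium for everyone to arrive together. They close by asking whether groups with different due dates form separate clusters. One might expect the two regimes to combine, with clusters appearing wherever smooth arrivals cannot be sustained.

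We show that they do not. A cluster offers its members a lottery over positions. In continuous time it also offers everyone two sure positions, one just ahead of it and one just behind. A whole interval of due dates prefers the position just ahead, and that position has no room. A cluster that makes essential use of its lottery therefore needs a hole in the distribution of due dates.

Our main result, Theorem \ref{thm:main}, turns this into an exact condition. It applies to any convex penalty and to a class of limiting due-date distributions that includes all those with full support. Let $\alpha^*$ be the smallest bound on the rate of increase that a socially optimal toll can satisfy. If the waiting cost is at least $\alpha^*$, then the $n$-customer games have approximate equilibria whose error tends to zero. If it is smaller, then for all large $n$, in every profile of mixed strategies, some customer can gain a fixed amount by deviating. For linear penalties this amount is comparable to the cost of being late by order $n$ jobs. In particular, in a large population the clustering equilibrium of \cite{GHR} is destroyed by an arbitrarily small share of customers with normally distributed due dates, and no other equilibrium replaces it.

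Without waiting costs we treat all limiting distributions (Theorem \ref{thm:free}). Two large groups can merge if their due dates are close and can form separate clusters if they are far apart. In between there may be an explicit range with no approximate equilibrium. The failure is not only asymptotic: with very asymmetric penalties it occurs for two groups of two customers (Theorem \ref{thm:four}).

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} defines the game. Section \ref{sec:social} derives $\alpha^*$ from the planner's problem. Section \ref{sec:eq} contains the equilibrium analysis, and Section \ref{sec:sens} considers large waiting costs, random job sizes and slotted time.

\section{Literature}\label{sec:lit}

Arrival-time games in stochastic queues go back to \cite{GH83} and are surveyed in \cite{HR21}. Symmetric mixed equilibria for identical customers are studied in \cite{JS13,B17}, and with earliness costs in \cite{SK17}. The closest paper to ours is \cite{GHR}. We take from it the model and the comparison of a cluster with the two positions adjacent to it. For heterogeneous customers it determines when all arriving together is an equilibrium, but not what happens otherwise.

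In transportation, the fluid bottleneck model with distributed due dates was studied in \cite{HK81}, with existence proved in \cite{S84}, uniqueness in \cite{D85}, and several user classes treated in \cite{L04}. This theory assumes that the earliness penalty falls more slowly than the waiting cost accumulates, and the assumption remains in force in recent work \cite{BBR26,SAS26}. Under it, queueing costs reproduce the optimal toll, and the equilibrium solves an optimal transport problem \cite{AWIH21}. The positive half of Theorem \ref{thm:main} is this known construction, transferred to finite games. It is also well known that a steeper toll cannot be reproduced by arrivals at a finite rate. That fact does not decide existence, because customers may arrive in masses; see \cite{ADL90,GHR}, and \cite{AKN15} for another form of congestion. Our contribution is to determine whether masses, randomization and approximation can restore equilibrium. The non-existence result in \cite{SLPB17} concerns pure strategies of fleet owners.

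Games without approximate mixed equilibria have been known since \cite{SW57}, and they include three-player timing games with observed moves \cite{LSV05}. Equilibrium can often be recovered by making the tie-breaking rule part of the solution \cite{SZ90}, whereas here the rule is fixed. Clustering of identical players with rank-dependent payoffs is analyzed in \cite{PS08}. The interval partitions in Section \ref{sec:slots}, and the difference equation behind them, parallel the cheap-talk equilibria of \cite{CS82}. Time slots with centralized assignment and tolls are considered in \cite{SK26}.

\section{Model}\label{sec:model}

There are $n$ customers, and customer $i$ has due date $d_i\in\R$. Each job takes time $1/n$, so the total work is one. Customers simultaneously choose arrival times $t_i\in\R$. Service is FCFS, and ties are broken uniformly at random. If customer $i$ starts service at $S_i$, he pays
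\[
\alpha(S_i-t_i)+c(S_i-d_i).
\]
Here $\alpha\ge0$, and $c:\R\to\R$ is convex with $c(0)=0$ and $c(x)>0$ for $x\ne0$. The penalty is \emph{linear} if $c(x)=\gamma(-x)^++\beta x^+$ with $\beta,\gamma>0$.

A mixed profile consists of independent arrival times $T_1,\dots,T_n$. Let $C_i(t)$ be the expected cost to customer $i$ of arriving at $t$. The profile is an \emph{$\eps$-equilibrium} if $\E C_i(T_i)\le\inf_tC_i(t)+\eps$ for all $i$. The \emph{gap} of the game is
\[
\eps_n=\inf\{\eps\ge0:\ \text{an $\eps$-equilibrium exists}\}.
\]
A positive gap rules out Nash equilibria, pure or mixed.

For large populations we fix $\alpha$ and $c$, and take any sequence of games whose empirical due-date distributions converge weakly to a probability measure $\mu$, with cdf $G$. The gap \emph{vanishes} if $\eps_n\to0$ and \emph{persists} if $\liminf\eps_n>0$. Let $\lambda$ be Lebesgue measure, which represents the capacity of the machine. We call $\mu$ \emph{overloaded} if $\mu\le\lambda$ fails.

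Three constants are used throughout. Let $K=\max\{c(-1),c(1)\}$. Choose $R\ge2$ such that $c(x)\ge\alpha+K+1$ for $|x|\ge R-1$. Let $L$ be $\alpha$ plus a Lipschitz constant of $c$ on $[-R-2,R+2]$. Since nobody waits longer than one time unit,
\begin{equation}\label{eq:range}
C_i(t)\le\alpha+K\ \text{ if } t\in[d_i-1,d_i],\qquad C_i(t)\ge\alpha+K+1\ \text{ if }|t-d_i|>R .
\end{equation}

\section{Social optimization}\label{sec:social}

In the large-population limit, a \emph{schedule} is a random pair $(D,S)$ in which the due date $D$ has law $\mu$ and the start time $S$ has a law $\sigma\le\lambda$. It is optimal if it minimizes $\E c(S-D)$. A Borel toll $p:\R\to[0,\infty)$ \emph{supports} the schedule if
\begin{enumerate}[label=(T\arabic*)]
\item almost surely, $S$ minimizes $p(s)+c(s-D)$ over $s\in\R$;
\item $\sigma$ has density one almost everywhere on $\{p>0\}$.
\end{enumerate}
The next lemma is a form of standard transport duality (cf.\ \cite{AWIH21}). Proofs that do not follow their statements are in the Appendix.

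\begin{lemma}\label{lem:toll}
\begin{enumerate}[label=(\alph*)]
\item Some schedule has a supporting toll.
\item Every supporting toll agrees almost everywhere with a bounded Lipschitz toll that supports the same schedule.
\item A supported schedule is optimal, and its toll supports every optimal schedule.
\end{enumerate}
\end{lemma}

Call a Lipschitz supporting toll an \emph{optimal toll}, and define
\[
\alpha^*=\inf\{\esssup p':\ p\text{ is an optimal toll}\}.
\]
This number depends only on $\mu$ and $c$. It is zero if $\mu\le\lambda$, because then $p=0$ supports $S=D$. It is also easy to identify in the two standard cases.

\begin{proposition}\label{prop:alpha}
\begin{enumerate}[label=(\alph*)]
\item If $c$ is differentiable, then $\alpha^*=\esssup\,(-c'(S-D))^+$, the largest marginal earliness penalty in any optimal schedule.
\item If $c$ is linear, $\mu$ is overloaded and $\lambda\{G'=1\}=0$, then $\alpha^*=\gamma$.
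\end{enumerate}
\end{proposition}

\begin{proof}
Let $p$ be an optimal toll and $(D,S)$ an optimal schedule. As $\sigma\le\lambda$, the toll is almost surely differentiable at $S$, and by (T1), $-p'(S)$ is a subgradient of $c$ at $S-D$. Moreover $p'=0$ almost everywhere on $\{p=0\}$, and $\sigma=\lambda$ on $\{p>0\}$. Hence $\esssup p'=\esssup\, p'(S)^+$. This proves (a), and shows $\alpha^*\le\gamma$ in (b).

Suppose in (b) that $\esssup p'<\gamma$. Since $c$ is convex, serving in order of due dates does not raise the cost. We may therefore assume that $D$ and $S$ are the quantiles of $\mu$ and $\sigma$ at the same uniform variable. Overload implies $p\not\equiv0$, so $H=\{s:p(s)>0,\ 0<p'(s)<\gamma\}$ has positive measure. An early job has $p'(S)=\gamma$ and a late job has $p'(S)=-\beta$. Thus $S=D$ almost surely on $\{S\in H\}$, and $G$ agrees with the cdf of $\sigma$ almost everywhere on $H$. Their derivatives then agree almost everywhere on $H$. This gives $G'=1$ on a set of positive measure, a contradiction.
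\end{proof}

\section{Equilibrium analysis}\label{sec:eq}

\subsection{Four-customer game}

In this subsection only, time is measured in job lengths.

\begin{theorem}\label{thm:four}
Consider four unit jobs with due dates $0,0,\frac12,\frac12$, no waiting cost, and a linear penalty with $\gamma\ge10^6\beta$. For some $\eps>0$ the game has no $\eps$-equilibrium in mixed strategies.
\end{theorem}

Customers 3 and 4 cannot afford to be served first, but each wants to be ahead of the other. They race towards the arrival of customers 1 and 2, and stop only when they face some risk of preceding both. So each of customers 1 and 2 must occasionally arrive late enough to be likely to follow 3 or 4. On those occasions one of them would do better by arriving between the two groups. The constant $10^6$ is chosen to keep the proof short.

\subsection{General equilibrium properties}

For a distribution $\nu$ of arrival times, let
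\[
a_\nu(t)=\sup_{u\le t}\{u+\nu[u,t)\},\qquad b_\nu(t)=\sup_{u\le t}\{u+\nu[u,t]\}=a_\nu(t)+\nu\{t\}.
\]
In the fluid queue, an arrival at $t$ starts service at a time uniform on $[a_\nu(t),b_\nu(t)]$. We call any triple $o=(t,a,b)$ with $t\le a\le b\le t+1$ an \emph{offer}, and write $o_\nu(t)=(t,a_\nu(t),b_\nu(t))$. Put $\varphi(x)=\alpha x+c(x)$. With $X$ uniform on $[a,b]$, the cost of the offer for due date $d$ is
\begin{equation}\label{eq:Phi}
\Phi(d,o)=\E[\alpha(X-t)+c(X-d)]=\E\varphi(X-d)+\alpha(d-t).
\end{equation}
The bounds \eqref{eq:range} hold for $\Phi$ as well.

\begin{lemma}\label{lem:approx}
For any mixed profile, let $\nu$ be the average of the $n$ arrival distributions. If $|t-d_i|\le R+1$, then $|C_i(t)-\Phi(d_i,o_\nu(t))|\le10L/\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:suff}
Suppose that $D$ has law $\mu$, that $T$ has law $\nu$, and that almost surely $T$ minimizes $\Phi(D,o_\nu(\cdot))$. Then the gap vanishes.
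\end{lemma}

For the converse it is not enough to take a weak limit of the arrival distributions, because arrivals that collapse to one instant can keep their order. We instead take a limit of the set of available offers.

A \emph{limit equilibrium} consists of a closed set $M$ of offers, a due date $D$ with law $\mu$, and a random offer $O=(T,A,B)$. Given $(D,O)$, let $S$ be uniform on $[A,B]$, and let $\sigma$ be its unconditional law. We require:
\begin{enumerate}[label=(E\arabic*)]
\item Any two distinct offers in $M$ can be labelled $(t,a,b)$ and $(t',a',b')$ so that $t\le t'$ and $b\le a'$. We call the first \emph{earlier} and the second \emph{later}.
\item Every real number lies in the interval $[a,b]$ of some offer in $M$, and is the arrival time of some offer in $M$.
\item $\sigma\le\lambda$, and $\sigma[t,b]=b-t$ for every $(t,a,b)\in M$.
\item Almost surely $O\in M$ and $\Phi(D,O)=V(D)$, where $V(d)=\min_{o\in M}\Phi(d,o)$.
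\end{enumerate}
It \emph{has edges} if $(t,a,b)\in M$ implies $(t,a,a)\in M$ and $(t,b,b)\in M$. These two offers stand for arriving a moment before or after $t$. An offer in $M$ with $a<b$ is a \emph{cluster}. By (E1) and (E3), it is chosen with probability $b-a$.

\begin{lemma}\label{lem:limit}
Take approximate equilibria whose errors tend to zero along a subsequence of the games. Along a further subsequence, the due date and offer of a uniformly chosen customer converge in law to those of a limit equilibrium with edges. If arrivals are restricted to $h_n\mathbb Z$ with $h_n\to0$, the same holds without the assertion about edges.
\end{lemma}

Call a cluster $(t,a,b)$ \emph{essential} if, for some $d$, the minimum of $\varphi(s-d)$ over $s\in[a,b]$ is smaller than both endpoint values. The next lemma is the main step.

\begin{lemma}\label{lem:hole}
If a limit equilibrium with edges has an essential cluster of length $\ell=b-a$, then there are $x<y$ such that
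\[
\mu(x,y)=0\qquad\text{and}\qquad\mu[y,x+\ell)\ge\ell .
\]
\end{lemma}

\begin{proof}
Let $o=(t,a,b)$ be the cluster. Since it is essential, the minimizers of the convex function $\varphi$ form a compact interval $[m_1,m_2]$ with $m_2-m_1<\ell$. The set $N=\{d:\Phi(d,o)=V(d)\}$ is closed, and $\mu(N)\ge\ell$.

Let $d\in N$. Comparison with the edges shows that the average of $\varphi(\cdot-d)$ over $[a,b]$ is at most both endpoint values. The function is not constant there, because $\ell>m_2-m_1$. Its minimum is therefore below both endpoint values, and so
\begin{equation}\label{eq:inside}
a<d+m_1\le d+m_2<b\qquad(d\in N).
\end{equation}
Set $x=a-m_1$ and $y=\min N$. Then $x<y$ and $N\subset[y,x+\ell)$, which gives the second assertion.

Now fix $d\in(x,y)$. The offer $o$ is not optimal for $d$, as $d\notin N$. The function $\varphi(\cdot-d)$ is strictly decreasing on $(-\infty,a]$. Hence, by \eqref{eq:Phi}, an earlier offer is strictly worse than $(t,a,a)$ unless its service interval is the single point $a$.

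Consider a later offer $o'$, and let $X$ and $X'$ be the random start times of $o$ and $o'$. The function $g(s)=\varphi(s-d)-\varphi(s-y)$ is continuous, and it is nondecreasing by convexity. We have $a-y<a-d<m_1$, and $b-d>b-y>m_2$ by \eqref{eq:inside}. Thus $g(a)<0<g(b)$, and $\E g(X')\ge g(b)>\E g(X)$. Since $y\in N$,
\[
\Phi(d,o')-\Phi(d,o)=\Phi(y,o')-\Phi(y,o)+\E g(X')-\E g(X)>0 .
\]
So no later offer is optimal for $d$ either. It follows that $S=a$ almost surely on $\{x<D<y\}$. As $\sigma$ has no atoms, $\mu(x,y)=0$.
\end{proof}

\subsection{The existence threshold}

Call $\mu$ \emph{gradual} if its support is an interval and, when this interval has a finite left end $l$, we have $\mu[l,l+z]\le z$ for all $z>0$. Every distribution with support $\R$ is gradual. Atoms are allowed.

\begin{theorem}\label{thm:main}
If $\alpha\ge\alpha^*$, then the gap vanishes. If $\alpha<\alpha^*$ and $\mu$ is gradual, then the gap persists.
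\end{theorem}

\begin{proof}
Let $\alpha>\alpha^*$. Take an optimal toll $p$ with $\esssup p'<\alpha$, and a schedule $(D,S)$ that it supports. The map $\tau(s)=s-p(s)/\alpha$ is an increasing homeomorphism of $\R$. Let $T=\tau(S)$, whose law $\nu$ has no atoms. Then
\[
b_\nu(\tau(s))=\sup_{r\le s}\{\tau(r)+\sigma[r,s]\}=s .
\]
Indeed, every term is at most $s$, and by (T2) equality holds when $r$ is the last zero of $p$ in $(-\infty,s]$. Arriving at $\tau(s)$ therefore costs $p(s)+c(s-d)$. By (T1) and Lemma \ref{lem:suff} the gap vanishes. Waiting times lie in $[0,1]$, so $\eps_n$ is a $1$-Lipschitz function of $\alpha$. Hence the gap also vanishes at $\alpha=\alpha^*$.

Conversely, let $\mu$ be gradual and suppose that $\liminf\eps_n=0$. Lemma \ref{lem:limit} gives a limit equilibrium with edges. If it had an essential cluster, then by Lemma \ref{lem:hole} the support of $\mu$ would have a left end $l\ge y>x$. The interval $[l,x+\ell)$ would then be shorter than $\ell$ and have mass at least $\ell$. So no cluster is essential.

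We use this to construct a toll. Define
\[
\tau(s)=\max\{t:(t,a,b)\in M,\ a\le s\le b\},\qquad p(s)=\alpha(s-\tau(s))\ge0 .
\]
The maximum exists by (E2) and the closedness of $M$. By (E1), $\tau$ is nondecreasing, and therefore
\begin{equation}\label{eq:slope}
p(s')-p(s)\le\alpha(s'-s)\qquad(s<s').
\end{equation}
Given $s$ and $d$, take an offer $(\tau(s),a,b)\in M$ with $a\le s\le b$. It is not an essential cluster and its edges belong to $M$, so
\[
p(s)+c(s-d)\ge\min\{\varphi(a-d),\varphi(b-d)\}+\alpha(d-\tau(s))\ge V(d).
\]
On the other hand, $T\le\tau(S)$, and so
\[
\E[p(S)+c(S-D)\mid D,O]\le\Phi(D,O)=V(D).
\]
These two inequalities give (T1). If $p(s)>0$, then $\tau(s)<s$, and by (E3) the cdf of $\sigma$ has left derivative one at $s$. This gives (T2). By Lemma \ref{lem:toll}(b), $p$ agrees almost everywhere with an optimal toll, which inherits \eqref{eq:slope} by continuity. Thus $\alpha^*\le\alpha$.
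\end{proof}

Combining the theorem with Proposition \ref{prop:alpha}(b) gives the following.

\begin{corollary}\label{cor:linear}
Let $c$ be linear, and let $\mu$ be gradual and overloaded with $\lambda\{G'=1\}=0$. The gap vanishes if $\alpha\ge\gamma$ and persists if $\alpha<\gamma$.
\end{corollary}

The corollary covers every normal distribution whose peak density exceeds one, however slightly. It also covers a population in which a share $1-\eta$ has a common due date and the rest have standard normal due dates, for every $\eta\in(0,1)$. For $\eta=0$ and $\alpha=0$ there is an equilibrium \cite{GHR}, so the assumption that $\mu$ is gradual cannot simply be dropped.

\subsection{Free waiting and groups of customers}

Now let $\alpha=0$ and let $\mu$ be arbitrary. The \emph{core} of a bounded open interval $I=(a,b)$ is the set of due dates that weakly prefer a lottery over $I$ to both of its ends:
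\[
J(I)=\Big\{d:\ \frac1{b-a}\int_a^bc(s-d)\,ds\le\min\{c(a-d),c(b-d)\}\Big\}\subset I .
\]

\begin{theorem}\label{thm:free}
Let $\alpha=0$. The gap vanishes if there is a family, possibly empty, of disjoint bounded open intervals $I_k$ such that
\[
\mu(I_k)=\mu(J(I_k))=\lambda(I_k)\ \text{ for all }k,\qquad\mu\le\lambda\ \text{ outside }\textstyle\bigcup_kI_k .
\]
Otherwise the gap persists.
\end{theorem}

\begin{proof}
Suppose that $\liminf\eps_n=0$, and take a limit equilibrium with edges. Let $I_k=(a_k,b_k)$ be the open service intervals of its clusters, which are disjoint by (E1). If $d$ lies in none of them, then by (E2) and the edges some offer starts service at $d$ with certainty. So $S=D$ almost surely for such due dates, and $\mu\le\lambda$ outside $\bigcup_kI_k$.

If $d\in I_k$, then every offer other than cluster $k$ is strictly worse than one of the edges, unless its service interval is the point $a_k$ or $b_k$. As $\sigma$ has no atoms, almost every customer with $D\in I_k$ chooses cluster $k$. Conversely, its users have $D\in J(I_k)$. The cluster is chosen with probability $\lambda(I_k)$, and the equalities follow.

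Now suppose that such a family is given. Let $T=a_k$ if $D\in I_k$, and $T=D$ otherwise, and let $\nu$ be the law of $T$. Put $e(t)=b_k$ for $t\in[a_k,b_k)$, and $e(t)=t$ for all other $t$. The assumptions give $\nu[u,t]\le e(t)-u$ for $u\le t$, with equality at $u=a_k$ in the first case and at $u=t$ in the second. Hence $b_\nu=e$. Arriving at $a_k$ thus yields the lottery over $I_k$, and no other arrival time yields a start in $I_k$. Customers with $D\in J(I_k)$ are therefore optimizing, and almost all others pay nothing. Lemma \ref{lem:suff} applies.
\end{proof}

The proof shows that in the limit a group with a common due date and a positive share of the population joins a single cluster. Groups thus arrive together, as suggested in \cite{GHR}, whenever the gap vanishes. Whether it vanishes is now a matter of packing intervals.

For a linear penalty put
\[
\theta=\frac{\beta}{\beta+\gamma},\qquad w=\sqrt\theta+\sqrt{1-\theta}-1 .
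\]
For $d\in I$ write $u=d-a$, $v=b-d$ and $\ell=u+v$. The lottery costs $(\gamma u^2+\beta v^2)/(2\ell)$. This is at most $\gamma u$ exactly when $v\le\ell\sqrt{1-\theta}$, and at most $\beta v$ exactly when $u\le\ell\sqrt\theta$. Hence
\begin{equation}\label{eq:core}
J(I)=\big[\,b-\ell\sqrt{1-\theta},\ a+\ell\sqrt\theta\,\big],
\end{equation}
an interval of length $w\ell$.

\begin{corollary}\label{cor:two}
Let $\alpha=0$ and let $c$ be linear. Suppose that two groups have limiting shares $q_1,q_2>0$, with $q_1+q_2=1$, and due dates $0$ and $\Delta>0$ respectively. The gap persists if
\[
w<\Delta<\big(1-\sqrt\theta\big)q_1+\big(1-\sqrt{1-\theta}\big)q_2 ,
\]
and vanishes otherwise.
\end{corollary}

\begin{proof}
Both atoms must lie in cores. One interval of length one can hold both exactly when $\Delta\le w$. The alternative is two intervals of lengths $q_1$ and $q_2$. By \eqref{eq:core}, the first ends no earlier than $(1-\sqrt\theta)q_1$ and the second begins no later than $\Delta-(1-\sqrt{1-\theta})q_2$. Both bounds can be attained.
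\end{proof}

For equal groups this range is nonempty exactly when $\sqrt\theta+\sqrt{1-\theta}<4/3$, that is, when one of $\beta,\gamma$ exceeds the other by a factor greater than $(9+4\sqrt2)^2/49\approx4.38$. With three groups no asymmetry is needed.

\begin{example}
Let $\alpha=0$ and $\beta=\gamma$, with three equal groups due at $-\Delta$, $0$ and $\Delta$. By \eqref{eq:core}, one cluster is possible exactly when $2\Delta\le\sqrt2-1$. Three clusters are possible exactly when $2\Delta\ge\frac13+\frac23(1-1/\sqrt2)$. Two clusters would require $1-1/\sqrt2\le\Delta\le\frac23(\sqrt2-1)$, which is impossible. So the gap persists exactly when
\[
0.207\approx\frac{\sqrt2-1}2<\Delta<\frac12-\frac{\sqrt2}6\approx0.264 .
\]
For instance, take $n$ unit jobs split equally among the due dates $-n/4$, $0$ and $n/4$, with absolute deviation as the cost. For some $\kappa>0$ and all large $n$, every mixed profile lets some customer gain $\kappa n$.
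\end{example}

\begin{example}\label{ex:uniform}
Let $\alpha=0$ and let $\mu$ be uniform on $[0,1/\rho]$, with load $\rho>1$. At least one interval $I_k$ is needed. Its parts to the left and right of the core carry no mass, so it contains the whole support and has length one. For a linear penalty the gap therefore persists exactly when $\rho<1/w$, which is $\rho<1+\sqrt2$ if $\beta=\gamma$. For $c(x)=x^2$ the core is the middle third, and the gap persists exactly when $\rho<3$.
\end{example}

\section{Sensitivity analysis}\label{sec:sens}

\subsection{Large waiting cost}

When every customer prefers to be ahead in the queue, exact equilibria exist for every population size.

\begin{proposition}\label{prop:exist}
If $\alpha x+c(x)$ is strictly increasing, then the game has a mixed Nash equilibrium for all $n$ and all due dates.
\end{proposition}

For linear penalties the hypothesis is $\alpha>\gamma$. Since the gap is continuous in $\alpha$, Corollary \ref{cor:linear} yields a sharp conclusion.

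\begin{corollary}
Fix $\alpha$ and a linear penalty. The game has an $\eps$-equilibrium for every $\eps>0$, every $n$ and all due dates if and only if $\alpha\ge\gamma$.
\end{corollary}

\subsection{Stochastic service times}

Let $c$ be linear, and let the job sizes be $X_i/n$. The $X_i\ge0$ are i.i.d.\ with mean one and variance $v<\infty$, and they are independent of the arrival times and of the lottery. Index the jobs in order of service. Job $k$ starts at $\max_{j\le k}\{T_j+(X_j+\dots+X_{k-1})/n\}$. This differs from its deterministic counterpart by at most $\frac2n\max_m|\sum_{j\le m}(X_j-1)|$, whose mean is at most $4\sqrt{v/n}$ by Doob's inequality. All expected costs, and hence $\eps_n$, change by $O(n^{-1/2})$. For linear penalties, Theorems \ref{thm:main} and \ref{thm:free} and Corollaries \ref{cor:linear} and \ref{cor:two} therefore hold unchanged, in particular for exponential service.

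\subsection{Slotted arrival times}\label{sec:slots}

Suppose that arrivals are restricted to $h_n\mathbb Z$, with $0<h_n\le1$. By \eqref{eq:range} each customer has finitely many undominated actions, so a mixed Nash equilibrium exists. Clusters can now occupy consecutive slots, leaving no position between them. This effect survives as the slots shrink.

\begin{proposition}\label{prop:slots}
Let $\alpha=0$, $c(x)=x^2$ and $h_n\to0$, and let $\mu$ be uniform on $[0,1/\rho]$ with $\rho>1$. Put $\omega=\arccos\frac{3-\rho}{2\rho}$. In every limit of Nash equilibria, in the sense of Lemma \ref{lem:limit}, all customers arrive at the same instant. They are divided by due date into $k$ clusters that are served one after the other, and
\[
\frac\pi\omega-1\le k<\frac\pi\omega+1 .
\]
\end{proposition}

There are two or three such waves when $\rho=2$, and about $\pi/\sqrt{3(\rho-1)}$ as $\rho\downarrow1$. For $\rho<3$, Example \ref{ex:uniform} shows that these profiles do not become approximate equilibria of the continuous-time game, however fine the grid.

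\section{Conclusion}

For large populations with gradually distributed due dates, FCFS admits approximate equilibria with vanishing error exactly when the cost of waiting can rise as fast as an optimal toll. Mass arrivals and randomization do not enlarge this range. When waiting is free, clusters can be sustained exactly where demand is concentrated in cores flanked by holes.

Several questions remain open. We have not computed the size of a persisting gap, nor decided whether three customers suffice for non-existence. A vanishing gap does not by itself give exact equilibria, and in continuous time we prove their existence only under the hypothesis of Proposition \ref{prop:exist}. Finally, for $0<\alpha<\alpha^*$ we have no explicit criterion for distributions that are not gradual.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:toll}]
Note that for $0\le r\le K$, the function $s\mapsto(r-c(s-d))^+$ is $L$-Lipschitz.

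(a) Assign the $n$ jobs to distinct points of $\frac1n\mathbb Z$ at minimum total penalty. Duality for the assignment problem gives nonnegative prices, zero at unused points, such that each job's point minimizes price plus penalty. The minimum $r_i$ is at most $K$, because some point within distance one of $d_i$ is unused. The function $p_n(s)=\max_i(r_i-c(s-d_i))^+$ extends the prices to $\R$, is bounded by $K$, and is $L$-Lipschitz. Along a subsequence, $p_n\to p$ locally uniformly, and the empirical law of due dates and assigned points converges to a schedule. The minimization property passes to the limit, giving (T1). In a compact interval on which $p>0$, every grid point is used for large $n$. This gives (T2).

(b) Let $W(d)=\inf_s\{p(s)+c(s-d)\}$. By (T2), $\lambda\{p>0\}\le1$, so $0\le W\le K$. The function $\tilde p(s)=\sup_d(W(d)-c(s-d))^+$ is bounded and Lipschitz, and $0\le\tilde p\le p$. By (T1), $\tilde p(S)=p(S)$ almost surely, so (T2) gives $\tilde p=p$ almost everywhere. Finally, $\tilde p(s)+c(s-d)\ge W(d)$ for all $s$ and $d$, with equality almost surely at $(D,S)$. Hence $\tilde p$ supports the schedule.

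(c) Every schedule $(D,S')$ satisfies
\[
\E c(S'-D)\ge\E W(D)-\E p(S')\ge\E W(D)-\int p\,d\lambda ,
\]
and the last integral is finite by (b) and (T2). The two inequalities are equalities exactly when (T1) and (T2) hold for $(D,S')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Normalize $\beta=1$, and set $\eta=10^{-5}$, $\delta=1/2500$ and $\delta'=\eta/(1+\gamma)$. Suppose that an $\eps$-equilibrium exists with $(1+18\gamma)\sqrt\eps=\eta$. Condition each $T_i$ on the event $C_i(T_i)\le\inf C_i+\sqrt\eps$, which has probability at least $1-\sqrt\eps$. For a fixed arrival time, the realized cost varies by at most $3\gamma$. The conditioning thus changes each $C_i$ by at most $9\gamma\sqrt\eps$. Since arriving at the due date costs at most $3$, the new profile satisfies
\[
C_i(T_i)\le\inf C_i+\eta\le4\quad\text{almost surely}.
\]

\emph{Step 1: nobody arrives before $-16/\gamma$.} Let $t<0$ and $q=\P(\min_iT_i\le t)$. On this event the first job pays at least $\gamma|t|$. Hence $\gamma|t|q\le\sum_i\E[C_i(T_i);T_i\le t]\le16q$, so $q=0$ when $\gamma|t|>16$.

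Consequently only the first job served can be early, and this remains true if one customer advances his arrival to a time $z\ge-16/\gamma$. Such a move never delays his start. It advances his start by at least one if he \emph{overtakes} someone, meaning a job that arrives after $z$ and was served before him. Since $c(x)=x+(1+\gamma)(-x)^+$, his expected gain is at least
\begin{equation}\label{eq:gain}
\P(\text{he overtakes someone})-(1+\gamma)(d_i-z)^+\,\P(\text{he is now first}).
\end{equation}

Let $X=\min\{T_1,T_2\}$ and $Y=\min\{T_3,T_4\}$, and define
\[
x=\inf\{t:\P(X>t)\le\delta\},\qquad y=\inf\{t:\P(X>t)\le\delta'\}.
\]
Then $-16/\gamma\le x\le y$, with $\P(X>x)\le\delta\le\P(X\ge x)$ and $\P(X>y)\le\delta'\le\P(X\ge y)$.

\emph{Step 2: $\P(Y\le x)\le0.24$.} Let $F$ be the event that the first job served belongs to customer 3 or 4 and starts by time $1/4$. On $F$ that job pays at least $\gamma/4$, so $\P(F)\le32/\gamma$.

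Suppose that $x>1/4$. Then $\P(X>1/4)>\delta$, so customer 1 arrives after $1/4$ with positive probability. Moving from such a time to $0$ never hurts him, and gains at least $1/4$ if nobody else arrives by time $0$. That event therefore has probability at most $4\eta$. It follows that $\P(X>0)\le4\eta+\P(F)<\delta$, a contradiction.

So $x\le1/4$. Given $Y\le x\le X$, the event $F$ has probability at least $1/3$. By independence $\frac13\delta\,\P(Y\le x)\le32/\gamma$, which is the claim.

\emph{Step 3: $\P(Y>y)\le4\eta$.} Fix $z>y$ with $\P(Y>z)>0$. Given $Y>z$, one of customers 3 and 4, say 3, is served after the other with probability at least $1/2$. Let him move to $z$ whenever $T_3>z$. Given $T_3>z$, he overtakes customer 4 with probability at least $\frac12\P(T_4>z)\ge\frac12\P(Y>z)$. He becomes first with probability at most $\P(X\ge z)\le\delta'$, and $d_3-z\le1$. By \eqref{eq:gain}, $\frac12\P(Y>z)-\eta\le\eta$. Now let $z\downarrow y$.

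\emph{Step 4: a profitable deviation.} By Steps 2 and 3, $\P(x<Y\le y)>3/4$. Hence there is $z\in(x,y)$ with $\P(z<Y\le y)>3/4$. Since $\P(T_1>x)\P(T_2>x)\le\delta$, we may assume that $\P(T_2>x)\le0.02$. Customer 1 arrives at or after $y$ with probability at least $\delta'>0$. Let him move from such a time to $z$. Allowing for ties at $y$, he overtakes someone with probability at least $3/8$. He becomes first with probability at most $0.02$. By \eqref{eq:gain} he gains at least
\[
\frac38-0.02\cdot\frac{16(1+\gamma)}\gamma>0.05>\eta ,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $\hat\nu$ put mass $1/n$ at each $T_j$ with $j\ne i$, and let $k=n\hat\nu\{t\}$. A customer arriving at $t$ starts at $a_{\hat\nu}(t)+\lfloor U(k+1)\rfloor/n$, with $U$ uniform on $(0,1)$. This is within $1/n$ of $(1-U)a_{\hat\nu}(t)+Ub_{\hat\nu}(t)$. It is therefore within $1/n+\zeta$ of $(1-U)a_\nu(t)+Ub_\nu(t)$, where $\zeta$ is the supremum of $|\hat\nu(I)-\nu(I)|$ over intervals $I$.

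Symmetrization, which needs only independence, gives
\[
\E\sup_u\Big|\frac1n\sum_{j=1}^n\mathbf 1_{\{T_j\le u\}}-\nu(-\infty,u]\Big|\le\frac2n\E\max_{m\le n}|\xi_1+\dots+\xi_m|\le\frac4{\sqrt n},
\]
where the $\xi_j$ are independent random signs and the last step is Doob's inequality. Thus $\E\zeta\le8/\sqrt n+1/n$. The cost is $L$-Lipschitz in the start time on the relevant range.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
By quantile coupling, we can couple $(D,T)$ with a uniform index $i_n\in\{1,\dots,n\}$ so that $\P(|d_{i_n}-D|>\delta_n)\le\delta_n$, where $0<\delta_n\to0$. Let $T'=T$ if $|d_{i_n}-D|\le\delta_n$. Otherwise let $T'$ be a time within $R$ of $d_{i_n}$ that minimizes $\Phi(d_{i_n},o_\nu(\cdot))$ up to $\delta_n$. By \eqref{eq:range}, for large $n$ we have almost surely that $|T'-d_{i_n}|\le R+1$ and that $T'$ minimizes $\Phi(d_{i_n},o_\nu(\cdot))$ up to $(2L+1)\delta_n$.

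Let customer $i$ play the conditional law of $T'$ given $i_n=i$. The average $\nu_n$ of these laws is within $\delta_n$ of $\nu$ in total variation. So $a_{\nu_n}$ and $b_{\nu_n}$ are uniformly within $\delta_n$ of $a_\nu$ and $b_\nu$. Lemma \ref{lem:approx} and \eqref{eq:range} give $\eps_n=O(\delta_n+n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
First fix a distribution $\nu$. From the definitions, $b_\nu$ is nondecreasing and right-continuous, $b_\nu(t-)=a_\nu(t)$, and $b_\nu(t)\le a_\nu(t')$ for $t<t'$. The closure $M_\nu$ of $\{o_\nu(t):t\in\R\}$ therefore consists of these offers and their edges, and it satisfies (E1) and (E2).

Let $T$ have law $\nu$, and let $S=a_\nu(T)+U\nu\{T\}$ with $U$ independent and uniform. The rank $\xi=\nu(-\infty,T)+U\nu\{T\}$ is uniform on $(0,1)$, and $T$ is a nondecreasing function of it. So is $S-\xi=\sup_{u\le T}\{u-\nu(-\infty,u)\}$. Hence the law $\sigma_\nu$ of $S$ is at most $\lambda$. Arrivals in $[u,t]$ start in $[u,b_\nu(t)]$, and mass at most $t-u$ of them starts before $t$. Thus $\sigma_\nu[t,b_\nu(t)]\ge\nu[u,t]-(t-u)$. Taking the supremum over $u\le t$ gives (E3).

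Now let $\nu_n$ be the average arrival distribution in the $n$th profile, and let $M_n=M_{\nu_n}$. For a uniformly chosen customer $i$, put $D_n=d_i$ and $O_n=o_{\nu_n}(T_i)$. His regret $C_i(T_i)-\inf C_i$ tends to zero in mean. By \eqref{eq:range} the pairs $(D_n,O_n)$ are tight, and by Lemma \ref{lem:approx},
\begin{equation}\label{eq:regret}
\Phi(D_n,O_n)-\min_{o\in M_n}\Phi(D_n,o)\to0\quad\text{in probability}.
\end{equation}
Closed subsets of $\R^3$ are sequentially compact under Kuratowski convergence. That is, along a subsequence there is a closed set $M$ such that every point of $M$ is a limit of points $o_n\in M_n$, and every accumulation point of such a sequence lies in $M$. By Skorokhod's representation and further subsequences, we may assume that $(D_n,O_n)\to(D,O)$ and that \eqref{eq:regret} holds, both almost surely.

Then $O\in M$, and approximating each $o\in M$ by points of $M_n$ gives (E4). Distinct offers of $M$ have approximations that are eventually distinct, which gives (E1). The offers needed in (E2) for a given number stay bounded, so they have an accumulation point in $M$. The cdfs of $\sigma_{\nu_n}$ are $1$-Lipschitz and converge to that of $\sigma$, which gives (E3). Edges converge to edges.

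In the slotted case take $M_n=\{o_{\nu_n}(t):t\in h_n\mathbb Z\}$. For a slot $t$ we have $a_{\nu_n}(t+h_n)=\max\{b_{\nu_n}(t),t+h_n\}$, so consecutive service intervals are at most $h_n$ apart. Thus (E2) holds in the limit. The arguments for (E1), (E3) and (E4) are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We use the theorem of Simon and Zame \cite{SZ90}. It concerns finitely many players with compact metric action spaces, and a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some Borel selection from the correspondence has a mixed Nash equilibrium.

Restrict arrivals to $[\min d_i-R-1,\max d_i+R+1]$. To each vector of arrival times assign the convex hull of the cost vectors of all service orders compatible with FCFS. For a fixed order the costs are continuous and the set of compatible arrival vectors is closed, so the theorem applies. Let $q$ be the selection, $T$ the equilibrium, and $v_i=\E q_i(T)$. Then $v_i\le\alpha+K$.

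Let $f_i$ be the cost of customer $i$ if he wins all ties. As $\varphi$ is increasing, both $q_i$ and his true cost are at least $f_i$, and all three agree when he is not tied. Approaching $t$ from the left through times at which nobody else has an atom gives
\[
v_i\le\E f_i(t,T_{-i}).
\]
At the left end of the interval and outside it, this inequality follows from the lower bound in \eqref{eq:range}, which holds under any tie-breaking. Hence $\E q_i(T)\le\E f_i(T)$, and $q_i(T)=f_i(T)$ almost surely. At any tie $\sum_iq_i>\sum_if_i$, because $\varphi$ is strictly increasing. So ties have probability zero. In the true game customer $i$ thus pays $v_i$, and a deviation to $t$ costs at least $\E f_i(t,T_{-i})\ge v_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slots}]
We use only (E1)--(E4). An offer whose service interval has midpoint $m$ and length $\ell$ costs $(m-d)^2+\ell^2/12$. So for two different service intervals, the cost of the later minus that of the earlier is strictly decreasing in $d$. Let $Z$ be the set of points $z$ such that $M$ contains an offer $(t,z,z)$. There is at least one cluster, since otherwise $Z=\R$ and $S=D$, contrary to $\rho>1$.

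If the left end $z$ of a cluster is in $Z$, then $z<0$. Indeed, the users of the cluster have $d>z$, so $z<1/\rho$. Due dates slightly above $z$ strictly prefer the point $z$ to every other service interval, so they have $\mu$-measure zero. Likewise, a right end that is in $Z$ exceeds $1/\rho$. In particular, a common end of two clusters is not in $Z$. Conversely, apply (E2) at points approaching an end of a cluster from outside. As $M$ is closed, that end is in $Z$ or is shared with another cluster.

Consider adjacent clusters with ends $x_0<\dots<x_k$ and lengths $\ell_j=x_j-x_{j-1}$. The due date indifferent between clusters $j$ and $j+1$ is $e_j=(x_{j-1}+x_j+x_{j+1})/3$. Every cluster is used, and each single start time has probability zero. So for $1<j<k$, cluster $j$ is used by the due dates in $(e_{j-1},e_j)\subset[0,1/\rho]$, up to null sets. This gives $\ell_j=\rho(e_j-e_{j-1})$, or
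\begin{equation}\label{eq:rec}
\ell_{j-1}+\ell_{j+1}=2\ell_j\cos\omega\qquad(1<j<k).
\end{equation}
Thus $\ell_j$ is a positive multiple of $\sin(j\omega+\psi)$ for some $\psi$. Since $0<\omega<\pi$ and all $\ell_j$ are positive, $(k-1)\omega<\pi$.

We may therefore take a maximal chain of adjacent clusters. Its ends are in $Z$, so $x_0<0$ and $x_k>1/\rho$. Every service interval outside the chain is then worse than one of these two points, and almost all customers use the chain. If two consecutive clusters had different arrival times, then by (E1) an offer with an intermediate arrival time would put their common end in $Z$. Such an offer exists by (E2), so all arrival times coincide.

Finally, put $x_{-1}=x_0$ and $x_{k+1}=x_k$, so that $\ell_0=\ell_{k+1}=0$. Due dates below $e_0$ prefer the point $x_0$ to the first cluster, so $e_0\le0$. Similarly $e_k\ge1/\rho$. Hence $\ell_j\le\rho(e_j-e_{j-1})$ for all $1\le j\le k$, which is \eqref{eq:rec} with $\ge$ in place of equality. Multiplying by $\sin\frac{j\pi}{k+1}$ and summing over $j$ gives $\cos\frac\pi{k+1}\ge\cos\omega$. Therefore $k+1\ge\pi/\omega$.
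\end{proof}

\end{document}
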